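# Limits of Uniform Stability for $\ell_p$ and Elastic-Net Regularization with the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wibisono, Rosasco and Poggio proved that $\ell_p$ regularization ($1<p\le2$) and elastic-net regularization over a dictionary of features are uniformly stable at rate $K/n$. We ask how small $K$ can be when the dictionary and all parameters are chosen optimally. We work with the hinge loss on a finite input space, and require small regularized risk on every distribution labeled by a given binary concept class. For Tikhonov regularization, the best $K$ is the squared margin complexity of the class, up to constants. For $\ell_p$ regularization with $p$ optimized, it is the representation dimension, up to a logarithmic factor. For the elastic net it is $O(d^2\log d)$, where $d\ge2$ is the Littlestone dimension, and no penalty achieves less than $(d-1)/2$. For the lines of a projective plane of order $Q$, the three constants are $\Theta(Q)$, $\Theta(\log Q)$ and $O(1)$. The $\ell_1$ term of the elastic net, which does not enter the original stability bound, can therefore improve stability by an unbounded factor.

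## 1 Introduction

A regularization algorithm receives a dataset $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$ and returns a linear combination $f_\alpha=\sum_\gamma\alpha_\gamma\varphi_\gamma$ of features from a fixed dictionary. The coefficients minimize

$$\frac1n\sum_{i=1}^nV(f_\alpha(x_i),y_i)+\lambda\mathcal P(\alpha).$$

The *uniform stability* $\beta_n$ of the algorithm is the largest change in the loss at a test point that can be caused by replacing one training point. It controls generalization [4].

Wibisono, Rosasco and Poggio [21] gave a convexity condition on $\mathcal P$ that ensures stability, and applied it to two penalties lying between $\ell_1$ and $\ell_2$. Let $\kappa=\max_x\sum_\gamma\varphi_\gamma(x)^2$. For the hinge loss, their bounds are

$$\beta_n\le\frac{4\kappa}{p(p-1)\lambda^{2/p}\,n}\qquad\text{and}\qquad\beta_n\le\frac{2\kappa}{\varepsilon\lambda n},\tag{1}$$

for $\mathcal P(\alpha)=\|\alpha\|_p^p$ with $1<p\le2$, and for the elastic net $\mathcal P(\alpha)=\sum_\gamma(w_\gamma|\alpha_\gamma|+\varepsilon\alpha_\gamma^2)$ of [7, 23], respectively. The first bound diverges as $p\to1$, and the second does not involve the weights $w_\gamma$. Together with the instability of the Lasso [22], this suggests that moving towards $\ell_1$ never helps stability.

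Our goal is to find out how stable these algorithms can be. Increasing $\lambda$ improves the bounds at the expense of accuracy, so we fix a task. Let $\mathcal C$ be a class of binary functions on a finite set. An algorithm *fits* $\mathcal C$ if its optimal regularized hinge risk is at most $1/8$ on every distribution labeled by a member of $\mathcal C$. For a family of penalties, we consider the infimum of $\liminf_n n\beta_n$ over all dictionaries and parameters that fit $\mathcal C$. We denote it by $K_{\rm Tik}$ for $p=2$, by $K_{\ell_p}$ when $p$ ranges over $(1,2]$, by $K_{\rm EN}$ for the elastic net, and by $K_{\rm all}$ for arbitrary nonnegative penalties.

**Theorem 1.1.** *Let $\mathcal C$ have margin complexity $\mathrm{mc}$, representation dimension $R-1$, and Littlestone dimension $d$. For the hinge loss, with universal implied constants,*

1. $K_{\rm Tik}\asymp\mathrm{mc}^2$;
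2. $R/\log(2R)\lesssim K_{\ell_p}\lesssim R$;
3. $(d-1)/2\le K_{\rm all}\le K_{\rm EN}\lesssim(d+1)^2\log(d+2)$.

*For an algorithm that fits $\mathcal C$, the corresponding right-hand side in (1) is at least $12\,\mathrm{mc}^2/n$.*

Thus the bounds (1) never certify more than Tikhonov regularization achieves, up to a constant. The algorithms themselves can do much better. The elastic net is within a polynomial of the best possible penalty, and there are classes with $d\le2$ on which $K_{\ell_p}$ is arbitrarily large.

The theorem has a counterpart in differential privacy. Representation dimension characterizes the sample complexity of purely private learning [3], and is equivalent to one-way public-coin communication complexity [8]. Finite Littlestone dimension characterizes approximately private learnability [1]. The two examples of [21] therefore differ in the same way as the two standard forms of privacy. Our separating example is the projective version of the one Feldman and Xiao [8] used for privacy.

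Later stability bounds for non-Euclidean penalties, such as [20], fix a norm and use uniform convexity with respect to it. Regularizers adapted to general online-learnable geometries are constructed in [19], but they are not required to be sums over coordinates. Dagan and Feldman [6] obtain stability in terms of VC dimension, using a subsampling algorithm that is not of the penalized form. To our knowledge, the best stability of the two examples of [21] over all dictionaries has not been determined before. Our main contributions are the lower bound in part 2 and the upper bound in part 3. The other bounds use standard arguments.

Section 2 fixes the setting, and Section 3 collects general bounds. Sections 4 and 5 treat $\ell_p$ and elastic-net regularization. Section 6 gives the example, and Section 7 discusses what remains open.

## 2 Problem Setting

In this section, we define the algorithms, the accuracy requirement, and the three complexity measures.

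### 2.1 Dictionaries and Algorithms

The input space $\mathcal X$ is finite, labels lie in $\{\pm1\}$, and $V(u,y)=(1-yu)_+$. A *dictionary* is a countable family $(\varphi_\gamma)_{\gamma\in\Gamma}$ of real functions on $\mathcal X$ with $\kappa<\infty$. For $g,\mu\in\mathbb R^{\mathcal X}$ we write $\langle g,\mu\rangle=\sum_xg(x)\mu(x)$, and $\delta_x$ is the indicator of $x$.

An *algorithm* consists of a dictionary, a penalty $\mathcal P\colon\ell_2(\Gamma)\to[0,\infty]$, a parameter $\lambda>0$, and a choice of minimizer $\alpha_{\mathbf z}$ for every dataset. Its output is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$. For the elastic net we assume $w_\gamma\ge0$ and $\varepsilon>0$. Given a distribution $\rho$ on $\mathcal X\times\{\pm1\}$, the risk is $\mathcal E(f)=\mathbb E_\rho V(f(x),y)$.

### 2.2 Stability and Accuracy

Let

$$\beta_n=\max|V(f_{\mathbf z}(x),y)-V(f_{\mathbf z'}(x),y)|,\qquad K=\liminf_{n\to\infty}n\beta_n,$$

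where the maximum is over all $(x,y)$ and all datasets of size $n$ that differ in one position.

Let $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ be nonempty. A distribution is *realizable* if it is the law of $(x,c(x))$ with $x\sim D$, for some $c\in\mathcal C$ and some distribution $D$ on $\mathcal X$. An algorithm *fits $\mathcal C$ at level $a$* if

$$\inf_\alpha\{\mathcal E(f_\alpha)+\lambda\mathcal P(\alpha)\}\le a\quad\text{for every realizable }\rho.$$

When no level is mentioned, $a=1/8$. This is the regularized risk that enters the consistency proof of [21]. Empirical distributions of realizable samples are realizable, so by [4] the condition implies $\mathbb E\,\mathcal E(f_{\mathbf z})\le a+\beta_n$ for realizable $\rho$. We will often use that, for realizable $\rho$,

$$\mathcal E(f)\le1/8\quad\Longrightarrow\quad\mathbb E_D[c(x)f(x)]\ge7/8.\tag{2}$$

### 2.3 Complexity Measures

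**Margin complexity** [12]. This is the least number $\mathrm{mc}$ for which there are vectors in a Hilbert space with $\|\psi_x\|\le1$, $\|u_c\|\le\mathrm{mc}$, and $c(x)\langle u_c,\psi_x\rangle\ge1$ for all $c\in\mathcal C$ and $x\in\mathcal X$.

**Lemma 2.1.** *If $\|\psi_x\|\le N$ for all $x$, and $\|\mathbb E_D[c(x)\psi_x]\|\ge s>0$ for all $c\in\mathcal C$ and all $D$, then $\mathrm{mc}\le N/s$.*

*Proof.* The point $v_c$ of least norm in $\operatorname{conv}\{c(x)\psi_x:x\in\mathcal X\}$ satisfies $c(x)\langle v_c,\psi_x\rangle\ge\|v_c\|^2$ for all $x$. Use the vectors $\psi_x/N$ and $Nv_c/\|v_c\|^2$. □

**Representation dimension** [3]. A random nonempty set $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ *represents* $\mathcal C$ if, for every $c\in\mathcal C$ and every $D$, with probability at least $3/4$ some $h\in\mathcal H$ has $D(h\ne c)\le1/4$. The representation dimension is the least possible almost sure bound on $\log|\mathcal H|$. We let $R$ be this number plus one. Logarithms are natural.

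**Littlestone dimension** [13]. Consider a complete binary tree whose internal nodes are labeled by inputs, each with outgoing edges labeled $+1$ and $-1$. A class *shatters* the tree if every root-to-leaf path is consistent with one of its members. The Littlestone dimension is the largest depth of a shattered tree. If a class splits into two nonempty parts according to the value at some $x$, its dimension exceeds the smaller of the dimensions of the parts.

## 3 Stability of Regularization Algorithms

We first record the optimality conditions and a refinement of the second bound in (1). We then prove two general limitations.

### 3.1 Optimality Conditions

**Lemma 3.1.** *For an $\ell_p$ or elastic-net penalty and any distribution $\rho$, the functional $\mathcal E(f_\alpha)+\lambda\mathcal P(\alpha)$ has a unique minimizer, which satisfies $\lambda\mathcal P(\alpha)\le1$. A vector $\alpha$ is the minimizer if and only if there are $s(x,y)\in[0,1]$, equal to $1$ where $yf_\alpha(x)<1$ and to $0$ where $yf_\alpha(x)>1$, such that*

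$$\mu(x)=\sum_yy\,s(x,y)\rho(x,y)\quad\text{satisfies}\quad(\langle\varphi_\gamma,\mu\rangle)_\gamma\in\lambda\,\partial\mathcal P(\alpha).$$

*In particular, $\|\mu\|_1\le1$. For two datasets of size $n$ that differ in one position, the corresponding pairs $(f,\mu)$ and $(f',\mu')$ satisfy*

$$\langle f-f',\mu-\mu'\rangle\le\frac2n\|f-f'\|_\infty.\tag{3}$$

*Proof.* The functional is lower semicontinuous, coercive and strictly convex, and its value at $0$ is $1$. The risk is continuous in $\alpha$, so the characterization follows from the subdifferential sum rule.

For (3), note that $-y\,s(x,y)$ is a subgradient of $V(\cdot,y)$ at $f(x)$. By monotonicity of subgradients, each shared point contributes at most $0$ to the left side. Each of the two remaining points contributes at most $\|f-f'\|_\infty/n$. □

The stability argument of [4, 21] only needs the features that a solution uses. Define

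$$\kappa_{\rm act}=\sup_{\mathbf z}\max_x\sum_{\gamma\in\operatorname{supp}\alpha_{\mathbf z}}\varphi_\gamma(x)^2.$$

**Lemma 3.2.** *The elastic net satisfies $\beta_n\le2\kappa_{\rm act}/(\varepsilon\lambda n)$.*

*Proof.* The left side of (3) equals $\sum_\gamma(\alpha_\gamma-\alpha'_\gamma)\langle\varphi_\gamma,\mu-\mu'\rangle$, which is at least $2\varepsilon\lambda\|\alpha-\alpha'\|_2^2$. Cauchy–Schwarz on the union of the two supports gives $\|f-f'\|_\infty^2\le2\kappa_{\rm act}\|\alpha-\alpha'\|_2^2$. Combine these inequalities and use that $V$ is $1$-Lipschitz. □

### 3.2 Two Limitations

**Proposition 3.3.** *If an $\ell_p$ or elastic-net algorithm fits $\mathcal C$, the corresponding right-hand side in (1) is at least $12\,\mathrm{mc}^2/n$.*

*Proof.* Put $\Lambda=\lambda^{2/p}$ or $\Lambda=\varepsilon\lambda$, respectively. For realizable $\rho$, the minimizer has $\|\alpha\|_2^2\le1/(8\Lambda)$ and risk at most $1/8$. By (2), Lemma 2.1 applies to $\psi_x=(\varphi_\gamma(x))_\gamma$ with $s=\frac78\sqrt{8\Lambda}$. Hence $\kappa/\Lambda\ge\frac{49}8\mathrm{mc}^2$. Both right-hand sides in (1) are at least $2\kappa/(\Lambda n)$. □

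The next result adapts the standard argument that a stable minimizer predicts well online [11, 18].

**Proposition 3.4.** *Let $d\ge2$ and $n\ge2(d-1)$. Every algorithm that fits $\mathcal C$, whatever its penalty, has $\beta_n\ge(d-1)/(2n)$.*

*Proof.* Let $k=\lfloor n/(2d-2)\rfloor$, so that $n/4\le k(d-1)\le n/2$. Take a shattered tree of depth $d$ with root $x_0$, and set $y_0=1$. Let $\mathbf z_0$ consist of $n$ copies of $(x_0,y_0)$.

For $t=1,\dots,d-1$, let $x_t$ be the node reached by following $y_0,\dots,y_{t-1}$, and choose $y_t$ with $y_tf_{\mathbf z_{t-1}}(x_t)\le0$. Obtain $\mathbf z_t$ from $\mathbf z_{t-1}$ by replacing $k$ copies of $(x_0,y_0)$ with $(x_t,y_t)$.

Each $\mathbf z_t$ is realizable, so its optimal objective value $\Psi_t$ lies in $[0,1/8]$. At least half of its points equal $(x_0,y_0)$, so the loss of $f_{\mathbf z_t}$ there is at most $1/4$. By stability, its loss at $(x_t,y_t)$ is at least $1-k\beta_n$. Evaluating the objective of $\mathbf z_{t-1}$ at $\alpha_{\mathbf z_t}$ gives

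$$\Psi_t-\Psi_{t-1}\ge\frac kn\Big(\frac34-k\beta_n\Big).$$

If $k\beta_n<1/4$, summing over $t$ gives $\Psi_{d-1}>1/8$, which is impossible. Thus $\beta_n\ge1/(4k)\ge(d-1)/(2n)$. □

## 4 Stability of $\ell_p$ Regularization, for $1<p\le2$

In this section, we extract a small random representation of $\mathcal C$ from any stable $\ell_p$ algorithm, and then prove a converse. Throughout, $q=p/(p-1)\ge2$.

### 4.1 Lower Bounds

Fix an $\ell_p$ algorithm that fits $\mathcal C$. After rescaling the dictionary, we may assume $\lambda=1/p$. For $\mu\in\mathbb R^{\mathcal X}$, write

$$\theta_\gamma=\langle\varphi_\gamma,\mu\rangle,\qquad F_\mu=\sum_\gamma\operatorname{sign}(\theta_\gamma)|\theta_\gamma|^{q-1}\varphi_\gamma.$$

The map $\mu\mapsto F_\mu$ is continuous by dominated convergence. The solution for a distribution $\rho$ is $f_\rho=F_\mu$, with $\mu$ as in Lemma 3.1.

Call $\mu$ *admissible* if $\|\mu\|_1\le1$ and $\operatorname{sign}(\mu(x))F_\mu(x)\le1$ for all $x$. The vectors in Lemma 3.1 are admissible, and every admissible $\mu$ has $\sum_\gamma|\theta_\gamma|^q=\langle F_\mu,\mu\rangle\le1$. Define

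$$N=\max_x\Big(\sum_\gamma|\varphi_\gamma(x)|^q\Big)^{1/q},\qquad H=\sup_{\mu\text{ admissible}}\ \max_x\sum_{\gamma:\,\theta_\gamma\ne0}|\theta_\gamma|^{q-2}\varphi_\gamma(x)^2,$$

and let $x_*$ attain the first maximum. We claim that

$$1\le N\le N^p\le H\le N^2.\tag{4}$$

For realizable $\rho$ the minimizer has $\|\alpha\|_p\le(p/8)^{1/p}\le1/2$, so (2) gives $N\ge7/4$. Since $p(q-1)=q$, the vector $\mu=N^{-p}\delta_{x_*}$ has $F_\mu(x_*)=1$. It is therefore admissible, and it shows that $H\ge N^p$. The last inequality in (4) is Hölder's.

**Lemma 4.1.** *We have*

(i) $\beta_n\ge\frac25\min\{1,(q-1)N^p/n\}$ *for every $n\ge2$;*

(ii) $K\ge(q-1)H$.

*Proof.* (i) Put $t_0=N^{-p}\le1$. Consider a dataset with all inputs equal to $x_*$ and with mean label $t$. The conditions of Lemma 3.1 hold with $\mu=\operatorname{sign}(t)\min\{|t|,t_0\}\delta_{x_*}$. So the prediction at $x_*$ is $\operatorname{sign}(t)\min\{1,|t|/t_0\}^{q-1}$.

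Take the smallest attainable $t\ge t_0$. This dataset has at least two positive labels, and flipping two of them brings the mean below $t_0-2/n$. The prediction falls from $1$ to at most $(1-2N^p/n)_+^{q-1}\le e^{-2u}$, where $u=(q-1)N^p/n$. Testing at $(x_*,1)$ gives $2\beta_n\ge1-e^{-2u}\ge\frac45\min\{1,u\}$.

(ii) Assume $K<\infty$. The map $\rho\mapsto f_\rho$ is continuous, because the multipliers $s$ range over a compact set, the optimality conditions pass to limits, and the minimizer is unique. Any two distributions can be approximated by datasets of size $n$ that differ in $n\,\mathrm{TV}(\rho,\rho')+O(|\mathcal X|)$ positions. Letting $n\to\infty$ along a sequence with $n\beta_n\to K$, we obtain

$$|V(f_\rho(x),y)-V(f_{\rho'}(x),y)|\le K\,\mathrm{TV}(\rho,\rho').\tag{5}$$

Fix an admissible $\mu$ and a point $x$. We have $F_{\tau\mu}=\tau^{q-1}F_\mu$ for $\tau>0$. By replacing $\mu$ with $\tau\mu$ and letting $\tau\uparrow1$ at the end, we may assume

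$$\|\mu\|_1<1,\qquad\operatorname{sign}(\mu)F_\mu<1\text{ everywhere},\qquad|F_\mu(x)|\ne1.$$

Choose $y$ with $yF_\mu(x)\le0$. For small $r\ge0$, define $\rho_r$ as follows. Put mass $|\mu(x')|$ on $(x',\operatorname{sign}\mu(x'))$ for each $x'$ in the support of $\mu$, and further mass $r$ on $(x,y)$. Put the remaining mass at the input $x$. It is split evenly between the two labels if $|F_\mu(x)|<1$, and is given the label $\operatorname{sign}F_\mu(x)$ otherwise.

For small $r$, the strict inequalities above persist for $F_{\mu+ry\delta_x}$. The remaining mass then contributes nothing to the vector in Lemma 3.1, since it either cancels or has multiplier $0$. All other mass has multiplier $1$. Hence $f_{\rho_r}=F_{\mu+ry\delta_x}$. The loss at $(x,y)$ is affine in this range and $\mathrm{TV}(\rho_r,\rho_0)\le r$, so (5) gives

$$y\big(F_{\mu+ry\delta_x}(x)-F_\mu(x)\big)\le Kr.$$

The left side is a sum over $\gamma$ of nonnegative terms. If $\theta_\gamma\ne0$, the derivative of the corresponding term at $r=0$ is $(q-1)|\theta_\gamma|^{q-2}\varphi_\gamma(x)^2$. Divide by $r$ and apply Fatou's lemma. □

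The quantity $H$ also bounds the variance of a sampling estimate of $F_\mu(x)$. Sampling of coordinates is used for inner-product protocols in [2]. To avoid dependence on the size of the dictionary, we combine it with shared samples and hashing, in the spirit of [5].

**Lemma 4.2.** *We have $\mathrm{mc}\le48H(6N)^{q/2}$ and $R\lesssim qH\log(2H)$.*

*Proof.* Let $k_q=(q-1)/(1-2^{1-q})\le2q$. On $\Gamma\times(\mathbb R\setminus\{0\})$, let $\omega$ be the product of counting measure and $k_q|t|^{q-1}dt$. Define

$$g_x(\gamma,t)=\varphi_\gamma(x)/t,\qquad J_x=\{|g_x|\ge1/6\}.$$

Integrating over $|t|\le6|\varphi_\gamma(x)|$ gives $\omega(J_x)\le4(6N)^q$. These objects do not depend on the concept.

Now fix $c$ and $D$. Let $f=F_\mu$ be the corresponding solution, and put

$$I=\{(\gamma,t):\theta_\gamma\ne0,\ 1/2\le t/\theta_\gamma\le1\}.$$

The identity $k_q\int_{u/2}^ut^{q-2}dt=u^{q-1}$ yields

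$$\omega(I)\le\sum_\gamma|\theta_\gamma|^q\le1,\qquad\int_Ig_x\,d\omega=f(x),\qquad\int_Ig_x^2\,d\omega\le2H.\tag{6}$$

*Margin complexity.* In $L^2(\omega)$, the vector $\psi_x=g_x\mathbf 1\{1/6\le|g_x|\le12H\}$ has norm at most $24H(6N)^{q/2}$. By (6),

$$|\langle\mathbf 1_I,\psi_x\rangle-f(x)|\le\frac16+\frac{2H}{12H}=\frac13.$$

Since $\|\mathbf 1_I\|\le1$, (2) gives $\|\mathbb E_D[c(x)\psi_x]\|\ge7/8-1/3>1/2$. Lemma 2.1 proves the first claim.

*Representation dimension.* Put $m=\lceil10^4H\rceil$ and $L=\lceil512m^2(6N)^q\rceil$. Draw a Poisson process $\Pi$ with intensity $m\omega$, and color its points independently and uniformly with $L$ colors. For a set $B$ of colors, define

$$h_B(x)=\operatorname{sign}\sum_{\xi\in\Pi\cap J_x:\ \operatorname{color}(\xi)\in B}g_x(\xi),$$

with ties broken to $+1$. The sums are almost surely finite. Let $\mathcal H=\{h_B:|B|\le2m\}$. This random set does not depend on $c$ or $D$.

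Given $c$ and $D$, let $B$ be the set of colors of $\Pi\cap I$. Let $h=h_B$ if $|B|\le2m$, and $h=h_\emptyset$ otherwise. Fix $x$ with $c(x)f(x)\ge1/3$. By (6), the variable

$$Z=\frac1m\sum_{\xi\in\Pi\cap I\cap J_x}g_x(\xi)$$

has mean within $1/6$ of $f(x)$ and variance at most $2H/m$. Therefore $h(x)=c(x)$ unless one of the following events occurs.

- $|Z-\mathbb EZ|\ge1/6$. By Chebyshev's inequality, this has probability at most $72H/m$.
- $|\Pi\cap I|>2m$. By the same inequality, this has probability at most $1/m$.
- A point of $\Pi\cap(J_x\setminus I)$ shares its color with a point of $\Pi\cap I$. The two counts are independent, so this has probability at most $4m^2(6N)^q/L$.

These probabilities sum to at most $1/64$. Since $\mathcal E(f)\le1/8$, the points with $c(x)f(x)<1/3$ have $D$-measure at most $3/16$. By Markov's inequality, with probability at least $3/4$ the errors of $h$ on the other points have measure at most $1/16$. So $\mathcal H$ represents $\mathcal C$. Finally, (4) gives $\log|\mathcal H|\le2m\log(L+1)\lesssim qH\log(2H)$. □

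**Theorem 4.3.** *Every $\ell_p$ algorithm with $1<p\le2$ that fits $\mathcal C$ satisfies*

$$K\gtrsim\frac R{\log(2R)},\qquad\text{and}\qquad\beta_n\gtrsim\min\Big\{1,\frac{\log(2\,\mathrm{mc})}n\Big\}\quad\text{for all }n\ge2.$$

*If $p=2$, then $\beta_n\ge\frac25\min\{1,\mathrm{mc}^2/n\}$ for all $n\ge2$.*

*Proof.* Lemma 4.1(ii) gives $1\le H\le K$ and $qH\le2K$. By Lemma 4.2, $R\lesssim K\log(2K)$, which implies the first bound.

Lemma 4.2 and (4) also give $\log(2\,\mathrm{mc})\lesssim q\log(2N)\lesssim(q-1)N^p$. The second bound now follows from Lemma 4.1(i).

If $p=2$, the minimizers for realizable distributions have $\|\alpha\|_2\le1/2$. Then (2) and Lemma 2.1 give $\mathrm{mc}\le N$, and Lemma 4.1(i) applies again. □

### 4.2 Upper Bounds

The converse uses the known strong convexity of $\|\cdot\|_p^p$ with respect to the $\ell_p$ norm on bounded sets (see [20]).

**Proposition 4.4.** *Some Tikhonov algorithm fits $\mathcal C$ with $\beta_n\le16\,\mathrm{mc}^2/n$ for all $n$. For $p=1+1/R$, some $\ell_p$ algorithm fits $\mathcal C$ with $\beta_n\lesssim R/n$ for all $n$.*

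*Proof.* For the first claim, take as features the coordinates of the vectors $\psi_x$ in the definition of $\mathrm{mc}$, and let $\lambda=1/(8\,\mathrm{mc}^2)$. The vectors $u_c$ show that the algorithm fits $\mathcal C$. Lemma 3.2 with $w_\gamma=0$ and $\varepsilon=1$ gives the bound.

For the second claim, let an optimal representation take the values $\mathcal H_i$ with probabilities $\nu_i$. For every $c$ and $D$, we can select $h_i\in\mathcal H_i$ with

$$\sum_i\nu_iD(h_i\ne c)\le\frac34\cdot\frac14+\frac14=\frac7{16}.$$

By the minimax theorem, for every $c$ there are probability vectors $\sigma_i$ on $\mathcal H_i$ such that

$$c(x)\sum_i\nu_i\sum_{h\in\mathcal H_i}\sigma_i(h)h(x)\ge\frac18\quad\text{for all }x.$$

Use the features $\varphi_{i,h}=\nu_i^{1/q}h$ for $h\in\mathcal H_i$, and let $\lambda=2^{-9}$. The coefficients $\alpha_{i,h}=8\nu_i^{1/p}\sigma_i(h)$ have zero loss on points labeled by $c$, and $\|\alpha\|_p^p\le64$. So the algorithm fits $\mathcal C$. Since $q=R+1$, every vector $(\varphi_{i,h}(x))_{i,h}$ has $\ell_q$ norm at most $e$.

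Let $\alpha,\alpha'$ be the solutions for neighboring datasets. Put $\zeta=\alpha-\alpha'$ and $u_\gamma=|\alpha_\gamma|+|\alpha'_\gamma|$, so that $\|u\|_p\le2^{10}$ by Lemma 3.1. Integrating the second derivative of $|t|^p$ and then using Hölder's inequality, we get

$$\langle f-f',\mu-\mu'\rangle\ge\lambda p(p-1)\sum_{u_\gamma>0}u_\gamma^{p-2}\zeta_\gamma^2\ge\lambda(p-1)\|u\|_p^{p-2}\|\zeta\|_p^2\ge\frac{\|\zeta\|_p^2}{2^{19}R}$$

whenever $\zeta\neq0$. As $\|f-f'\|_\infty\le e\|\zeta\|_p$, inequality (3) gives $\beta_n\le2^{20}e^2R/n$. □

## 5 Stability of Elastic-Net Regularization

In this section, we construct a dictionary on which every elastic-net solution is sparse, so that $\kappa_{\rm act}$ is small. The features are arranged in layers. If many features of one layer correlate with $\mu$, then so does a majority vote of some of them. This vote belongs to the next layer, where it is penalized less, and optimality will rule out its having such a large correlation.

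### 5.1 Layers of a Concept Class

Let $\mathcal G_0=\mathcal C$. Let $\mathcal G_{j+1}$ consist of all $g\in\{\pm1\}^{\mathcal X}$ such that, for every $A\subseteq\mathcal X$ with $|A|\le d+1$, some $h\in\mathcal G_j$ with $h\ne g$ agrees with $g$ on $A$.

This is a finite version of the Cantor–Bendixson derivative, and the ideas behind the next two lemmas have precedents. The splitting argument in Lemma 5.2 is the extraction of good sets by Malliaris and Shelah [16]. Closure under majority votes is studied in [15]. Related ranked families of hypotheses appear in private learning [10, 14], most recently in the nearly linear learner of Moran and Yan [17]. Here we need a family fixed before the data are seen, with a counting bound for linear thresholds of an arbitrary signed vector.

**Lemma 5.1.** *The set $\mathcal G_{d+1}$ is empty, and every $\mathcal G_j$ has Littlestone dimension at most $d$.*

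*Proof.* Let $\mathcal C[g,A]$ be the set of concepts that agree with $g$ on $A$. We show by induction on $j$ that if $g\in\mathcal G_j$ and $|A|+j\le d+1$, then $\mathcal C[g,A]$ is nonempty and has dimension at least $j$. This is clear for $j=0$.

For $j\ge1$, choose $h\in\mathcal G_{j-1}$ that agrees with $g$ on $A$ and differs from it at some $x$. Then choose $h'\in\mathcal G_{j-1}$ that agrees with $g$ on $A'=A\cup\{x\}$. The classes $\mathcal C[h,A']$ and $\mathcal C[h',A']$ lie in $\mathcal C[g,A]$, take opposite values at $x$, and have dimension at least $j-1$. This completes the induction. Taking $A=\emptyset$ shows that $\mathcal G_{d+1}$ is empty.

By another induction, on any $d+1$ points each member of $\mathcal G_j$ agrees with some concept. A tree of depth $d+1$ shattered by $\mathcal G_j$ would therefore be shattered by $\mathcal C$. □

**Lemma 5.2.** *Let $0<\eta\le1/(2d+2)$, $\|\mu\|_1\le1$ and $b\in\mathbb R$. If more than $\eta^{-d}$ members $h$ of $\mathcal G_j$ satisfy $\langle h,\mu\rangle>b$, then some $g\in\mathcal G_{j+1}$ satisfies $\langle g,\mu\rangle>b-2\eta$.*

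*Proof.* Let $\mathcal F$ be the set of these members. While there is an $x$ at which each sign is taken by at least an $\eta$ fraction of $\mathcal F$, split $\mathcal F$ at $x$ and keep a part whose Littlestone dimension is smaller than that of $\mathcal F$. By Lemma 5.1 this happens at most $d$ times, so the final $\mathcal F$ has at least two members.

Let $g$ be the majority vote of the final $\mathcal F$. At each point, less than an $\eta$ fraction of $\mathcal F$ disagrees with $g$. So on any set of at most $d+1$ points, more than half of $\mathcal F$ agrees with $g$. This gives at least two agreeing members, one of which differs from $g$. Hence $g\in\mathcal G_{j+1}$. Finally, $g$ is uniformly within $2\eta$ of the average of $\mathcal F$, which gives the inequality. □

### 5.2 Stability Induced by Sparsity

**Theorem 5.3.** *Let $\mathcal C$ have Littlestone dimension $d$, and let $0<a\le1$. There are a finite dictionary and an $\varepsilon>0$ such that the algorithm with $\mathcal P(\alpha)=\|\alpha\|_1+\varepsilon\|\alpha\|_2^2$ and $\lambda=1$ fits $\mathcal C$ at level $a$, and*

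$$\beta_n\lesssim\frac{(d+1)^2}{a^2n}\log\frac{2(d+1)}a\quad\text{for all }n.$$

*On every dataset, realizable or not, the solution has at most $20(d+1)\big(8(d+1)/a\big)^d$ nonzero coefficients.*

*Proof.* Put $\Delta=a/(4d+4)$ and $\eta=\Delta/2$. Let $M=2^m$ be the least power of two with $M\ge2(d+1)\eta^{-d}$. Define

$$T=\frac\Delta{m+1},\qquad\varepsilon=\frac{TM}{2a},\qquad b_{j,k}=a-(2j+1)\Delta+kT$$

for $0\le j\le d$ and $0\le k\le m+1$. Then

$$a/2\le b_{j,k}\le a,\qquad\text{and}\qquad b_{j+1,m+1}=b_{j,0}-2\eta\quad\text{for }j<d.\tag{7}$$

For each $0\le j\le d$, each $g\in\mathcal G_j$ and each $0\le k\le m$, the dictionary contains $2^k$ copies of the feature $g/b_{j,k}$. We call these copies the *block* $(j,g,k)$.

*Accuracy.* Let $c\in\mathcal C$, and put $b=b_{0,m}=a-T$. Give each of the $M$ features in block $(0,c,m)$ the coefficient $b/M$, and set all other coefficients to zero. Then $f_\alpha=c$, and

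$$\mathcal P(\alpha)=b+\frac{Tb^2}{2a}\le a.$$

*Correlations.* Fix any dataset, with $\alpha$ and $\mu$ as in Lemma 3.1. The optimality condition is soft thresholding, so every coefficient in block $(j,g,k)$ has absolute value

$$\frac{(|\langle g,\mu\rangle|-b_{j,k})_+}{2\varepsilon b_{j,k}}.$$

Since $T/(2\varepsilon a)=1/M$, it follows that

$$|\langle g,\mu\rangle|>b_{j,k+1}\quad\Longrightarrow\quad\text{block }(j,g,k)\text{ has }\ell_1\text{ norm greater than }2^k/M.\tag{8}$$

We have $\|\alpha\|_1\le\mathcal P(\alpha)\le1$. Taking $k=m$ in (8) therefore shows that

$$|\langle g,\mu\rangle|\le b_{j,m+1}\quad\text{for all }j\le d\text{ and }g\in\mathcal G_j.\tag{9}$$

*Sparsity.* Call a pair $(j,g)$ with $g\in\mathcal G_j$ *active* if $|\langle g,\mu\rangle|>b_{j,0}$. Only active pairs have nonzero coefficients.

Suppose that layer $j$ has more than $2\eta^{-d}$ active pairs. Lemma 5.2, applied to $\mu$ or to $-\mu$, gives $g'\in\mathcal G_{j+1}$ with $|\langle g',\mu\rangle|>b_{j,0}-2\eta$. For $j<d$ this contradicts (7) and (9), and for $j=d$ it contradicts Lemma 5.1. Hence there are at most $2(d+1)\eta^{-d}\le M$ active pairs.

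Consider an active pair whose highest nonzero block has index $k$. It has $2^{k+1}-1$ nonzero coefficients. If $k=0$, this number is $1$. If $k\ge1$, then by (8) it is at most $4M$ times the $\ell_1$ norm of block $k-1$. Summing over active pairs gives

$$|\operatorname{supp}\alpha|\le M+4M\|\alpha\|_1\le5M.$$

As $M\le4(d+1)\eta^{-d}$, this is the stated sparsity bound.

*Stability.* By (7), every feature is bounded by $2/a$ in absolute value, so $\kappa_{\rm act}\le20M/a^2$. Lemma 3.2 gives

$$\beta_n\le\frac{40M}{a^2\varepsilon n}=\frac{80}{aTn}=\frac{320(d+1)(m+1)}{a^2n}.$$

Since $m+1\lesssim(d+1)\log(2(d+1)/a)$, the proof is complete. □

Theorem 1.1 now follows. Parts 1 and 2 are Theorem 4.3 and Proposition 4.4. Part 3 is Proposition 3.4 and Theorem 5.3 with $a=1/8$. The last assertion is Proposition 3.3.

## 6 Example

Let $\mathcal X$ be the set of points of a projective plane of order $Q$, for a prime power $Q$. For each line $\ell$, let $c_\ell$ equal $1$ on $\ell$ and $-1$ elsewhere, and let $\mathcal C_Q$ be the class of these functions.

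**Corollary 6.1.** *For the hinge loss and all $n\ge2$, the following hold with universal constants.*

1. *Every Tikhonov algorithm that fits $\mathcal C_Q$ has $\beta_n\gtrsim\min\{1,Q/n\}$, and one has $\beta_n\lesssim Q/n$.*
2. *Every $\ell_p$ algorithm with $1<p\le2$ that fits $\mathcal C_Q$ has $\beta_n\gtrsim\min\{1,(\log Q)/n\}$, and one has $\beta_n\lesssim(\log Q)/n$.*
3. *Some elastic-net algorithm fits $\mathcal C_Q$ with $\beta_n\lesssim1/n$. For this algorithm, the bound in (1) is at least $12Q/n$.*

*Proof.* Predicting $-1$ until two points of the line are known makes at most two mistakes, so $d\le2$. There are $v=Q^2+Q+1$ lines, so $R\le1+\log v$. The vectors $\psi_x=(\delta_x,1)/\sqrt2$ and $u_\ell=\sqrt2\,(2\cdot\mathbf 1_\ell,-1)$ show that $\mathrm{mc}^2\le8Q+10$.

For a lower bound on $\mathrm{mc}$ we use the spectral method of [9]. Let $A$ be the incidence matrix and $J$ the all-ones matrix. Since $AA^{\top}=Q\,\mathrm{Id}+J$, the matrix $W=A-\frac{Q+1}vJ$ has operator norm $\sqrt Q$. Its entry $W_{\ell x}$ has sign $c_\ell(x)$, and the absolute values of its entries sum to $2Q^2(Q+1)\ge vQ$. For vectors as in the definition of $\mathrm{mc}$,

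$$vQ\le\sum_{\ell,x}W_{\ell x}\langle u_\ell,\psi_x\rangle\le\sqrt Q\,v\,\mathrm{mc}.$$

Thus $\mathrm{mc}^2\ge Q$. Now apply Theorems 4.3 and 5.3 and Propositions 3.3 and 4.4. □

The lower bounds hold for each $n$ separately, so they also cover dictionaries and parameters that depend on $n$.

## 7 Discussion

For the hinge loss, the two penalties of [21] have different limits. No choice of dictionary or exponent takes $\ell_p$ regularization below the representation dimension by more than a logarithmic factor. The elastic net has a bounded stability constant on a family of classes whenever any penalty does. Its advantage comes from the exact zeros produced by the $\ell_1$ term. This is consistent with [22], where a sparse algorithm must discard duplicated features, whereas the elastic net gives duplicates equal coefficients.

Theorem 5.3 extends, with the same proof, to any nonnegative convex $1$-Lipschitz loss with $V(0,y)\le1$. The optimal regularized risk is then at most $\min_{c\in\mathcal C}\mathcal E(c)+a$ for every distribution. The lower bounds in Section 4 use that the hinge loss is affine on $[-1,1]$, and we do not claim them for strictly convex losses. Our dictionaries may be very large, and we make no claim of computational efficiency.

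Two quantitative gaps remain. We do not know whether the logarithm in the lower bound on $K_{\ell_p}$ is needed. We also do not know whether the elastic net can always achieve a constant nearly linear in $d$, or whether some classes force a quadratic one.

## References

[1] N. Alon, M. Bun, R. Livni, M. Malliaris, and S. Moran, *Private and online learnability are equivalent*, J. ACM **69** (2022).

[2] A. Andoni, J. Błasiok, and A. Filtser, *Communication complexity of inner product in symmetric normed spaces*, ITCS, 2023.

[3] A. Beimel, K. Nissim, and U. Stemmer, *Characterizing the sample complexity of private learners*, ITCS, 2013.

[4] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res. **2** (2002), 499–526.

[5] M. Braverman and A. Rao, *Information equals amortized communication*, FOCS, 2011.

[6] Y. Dagan and V. Feldman, *PAC learning with stable and private predictions*, COLT, 2020.

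[7] C. De Mol, E. De Vito, and L. Rosasco, *Elastic-net regularization in learning theory*, J. Complexity **25** (2009).

[8] V. Feldman and D. Xiao, *Sample complexity bounds on differentially private learning via communication complexity*, SIAM J. Comput. **44** (2015).

[9] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002).

[10] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, *Sample-efficient proper PAC learning with approximate differential privacy*, STOC, 2021.

[11] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. System Sci. **71** (2005).

[12] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, *Complexity measures of sign matrices*, Combinatorica **27** (2007).

[13] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning **2** (1988).

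[14] X. Lyu, *Private learning of Littlestone classes, revisited*, arXiv:2510.00076, 2025.

[15] M. Malliaris, O. Medrano Martín del Campo, and S. Moran, *Epsilon-saturation for stable graphs and Littlestone classes*, preprint, 2025.

[16] M. Malliaris and S. Shelah, *Regularity lemmas for stable graphs*, Trans. Amer. Math. Soc. **366** (2014).

[17] S. Moran and C. Yan, *Nearly linear private learning of Littlestone classes*, arXiv:2610.23160, 2026.

[18] S. Ross and J. A. Bagnell, *Stability conditions for online learnability*, arXiv:1108.3154, 2011.

[19] N. Srebro, K. Sridharan, and A. Tewari, *On the universality of online mirror descent*, NIPS, 2011.

[20] S. Vary, D. Martínez-Rubio, and P. Rebeschini, *Black-box uniform stability for non-Euclidean empirical risk minimization*, arXiv:2412.15956, 2024.

[21] A. Wibisono, L. Rosasco, and T. Poggio, *Sufficient conditions for uniform stability of regularization algorithms*, Technical Report MIT-CSAIL-TR-2009-060, 2009.

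[22] H. Xu, C. Caramanis, and S. Mannor, *Sparse algorithms are not stable: a no-free-lunch theorem*, IEEE Trans. Pattern Anal. Mach. Intell. **34** (2012).

[23] H. Zou and T. Hastie, *Regularization and variable selection via the elastic net*, J. R. Stat. Soc. Ser. B **67** (2005), 301–320.
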